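# Sharp Fairness Guarantees for the FairCo Controller in Dynamic Learning-to-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that ranks items repeatedly also divides exposure among their providers. The FairCo controller of Morik, Singh, Hong and Joachims aims to make this division proportional to merit. Its convergence theorem requires a pairwise feasibility condition at every request, which can fail when merits differ by one percent. We remove this condition. For $m$ groups, arbitrary merits, and a position bias that changes arbitrarily between requests, we show that the cumulative disparity of FairCo is at most $m\cdot\mathrm{OPT}+2(m-1)(1/\lambda+\Delta)$. Here OPT is the smallest disparity that a clairvoyant policy could have maintained, $\lambda$ is the gain, and $\Delta$ is the largest disparity of a single ranking. The coefficients of OPT and $1/\lambda$ are simultaneously exact for every $m\ge3$. Moreover, no online policy, even a randomized one that knows OPT, can replace the factor $m$ by less than $m-\sqrt{2m}$. FairCo thus has an asymptotically optimal competitive ratio, including the leading constant. We also give guarantees for a fixed position bias, for merits learned from clicks, and for impact fairness.

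## 1 Introduction

We study amortized fairness in dynamic Learning-to-Rank (LTR), where a system serves a stream of requests and each group of items should accumulate exposure in proportion to its merit. Morik et al. [13] proposed FairCo for this task. It adds a bonus to the scores of underexposed groups and then sorts. Their main theorem gives an amortized disparity of $O(1/\tau)$ after $\tau$ requests, under one hypothesis: whenever a group is ranked entirely above another, it receives at least as much exposure per unit of merit.

This leaves two questions open. First, what does FairCo do when the hypothesis fails? The platform controls neither the merits nor how far its users scroll, so proportional exposure may be achievable only across many requests, or not at all. Second, when some disparity is unavoidable, could a more elaborate controller do substantially better?

We answer both questions for the position-based model. Our main result compares FairCo with the best sequence of rankings chosen in hindsight, and it has no feasibility hypothesis. It implies that FairCo converges at rate $O(1/\tau)$ if and only if some sequence of rankings does. The coefficients in the bound depend only on the number of groups.

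Two lower bounds complement this result. One shows that the analysis of FairCo is exact, and the other shows that no online policy improves its competitive ratio by more than a lower-order term. We then treat learned merits and prove a guarantee for impact fairness, an extension conjectured in [13].

## 2 Motivation

Suppose that 30 articles, each from a different publisher, are ranked under the position bias $p(r)=1/\log_2(1+r)$ used in the experiments of [13]. Place the best article in position 29 and the worst in position 30. The hypothesis of [13] then requires the ratio of their merits to be at most $\log 31/\log 30<1.01$. Yet fairness is achievable far outside this range. If article $i$ has merit $p(i)$, the merits differ by a factor of almost five, and a single ranking is perfectly fair.

It would not be enough to assume instead that each request admits a fair randomized ranking. A user who reads the whole list exposes all articles equally, which is disproportionate whenever the merits differ. The resulting disparity can be repaired only on other requests. Depending on the order of arrivals, the best achievable cumulative disparity may stay bounded, grow slowly, or grow linearly.

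A guarantee for this setting should have two properties.

**Generality:** It should hold for all merits and all sequences of position biases.

**Optimality:** It should be measured against the disparity that was unavoidable, and lose no more than an online policy must.

Section 4 formalizes this benchmark, Section 5 states the main theorem, and Section 6 examines its tightness and extensions. The proofs are in the appendices.

## 3 Related Work

Merit-based exposure and its amortization were introduced in [4, 15]. Kletti et al. [11] describe the achievable exposures for a fixed position bias by majorization and schedule a feasible target using balanced words. Usunier et al. [17] and Do et al. [7] prove regret bounds for concave fairness objectives under stochastic arrivals. Brantley et al. [5] derive proportional control from online updates of Lagrange multipliers. We instead bound the cumulative disparity of FairCo on every input sequence.

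With a fixed position bias and feasible merits, FairCo is an approximately greedy rule over a finite set of increments whose convex hull contains zero. Such rules have bounded trajectories, by Amaldi and Hauser [2] and the recent quantitative theory of Harks [10]; see also [1]. The qualitative rate $O(1/\tau)$ in that case is therefore not new. Related perturbation bounds for a fixed system appear in [14]. The constants in these results depend on the geometry of the increments. Our theorem lets the increments change arbitrarily, does not require their hull to contain zero, and has exact coefficients that are linear in $m$.

The closest techniques come from scheduling. Tang et al. [16] bound the tardiness of earliest-deadline-first scheduling for feasible task systems on processors of different speeds. Their bound deteriorates as the smallest utilization shrinks. Kuszmaul and Westover [12] show that the optimal backlog in the variable-processor cup game is linear in the number of cups. There the cups are unweighted and the demand of each round is feasible. We borrow two ideas from this literature: a system of invariants on partial sums, and an adversary that repeats a procedure until its opponent stops reacting [12]. What we add is the comparison with an arbitrary clairvoyant trajectory, a barrier whose width is independent of the weights, and lower bounds that match the leading constant.

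Greedy allocation is also minimax optimal for equity objectives of the final allocation in other online models [3, 6]. Our benchmark is the largest merit-weighted disparity over time, and FairCo is only approximately greedy because it also responds to relevance.

## 4 Fairness under a Changing Position Bias

There are $n$ items, partitioned into $m\ge2$ groups $G_1,\dots,G_m$ of sizes $n_i$. We number the groups so that their target merits satisfy $M_1\ge\dots\ge M_m>0$, and write
$$w_i=n_iM_i,\qquad N_k=\sum_{i\le k}n_i,\qquad W_k=\sum_{i\le k}w_i .$$

### 4.1 Exposure

In round $t$, position $r$ is examined with probability $p_t(r)$, where $1\ge p_t(1)\ge\dots\ge p_t(n)\ge0$. We assume nothing about how $p_t$ depends on $t$. A ranking $\sigma$ gives group $G_i$ the exposure per unit of merit
$$e_{t,i}(\sigma)=\frac1{w_i}\sum_{d\in G_i}p_t(\operatorname{rank}(d\mid\sigma)).$$
Every ranking satisfies
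$$\sum_{i\le k}w_i\,e_{t,i}(\sigma)\ \le\ P_t(k):=\sum_{r\le N_k}p_t(r). \tag{1}$$
Equality holds if $G_1,\dots,G_k$ fill the top $N_k$ positions, and hence always for $k=m$. For the presented rankings $\sigma_1,\sigma_2,\dots$, let $x_i(\tau)=\sum_{t\le\tau}e_{t,i}(\sigma_t)$.

### 4.2 Measuring Unfairness

The *spread* of a vector is $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$, and we call $\operatorname{sp}(x(\tau))$ the cumulative disparity. The overall disparity $\overline D^E_\tau$ of [13] is the average of $|x_i(\tau)-x_j(\tau)|/\tau$ over all pairs of groups, so
$$\frac2m\cdot\frac{\operatorname{sp}(x(\tau))}{\tau}\ \le\ \overline D^E_\tau\ \le\ \frac{\operatorname{sp}(x(\tau))}{\tau}. \tag{2}$$
As in [13], $\Delta=\sup_{t,\sigma}\operatorname{sp}(e_t(\sigma))\le1/M_m$ denotes the largest disparity of one ranking.

### 4.3 The Clairvoyant Benchmark

Suppose that control starts at time $\tau_0$. A *reference policy* knows the whole input and chooses a distribution over rankings for each later round. Its trajectory $y$ starts at $y(\tau_0)=x(\tau_0)$ and increases in round $t$ by the expectation of $e_t(\sigma)$. Define
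$$\mathrm{OPT}_\tau=\min_y\ \max_{\tau_0\le t\le\tau}\operatorname{sp}(y(t)).$$
The reference policy may ignore relevance, and it pays nothing for rounding distributions to rankings.

## 5 Controlling Fairness without a Feasibility Condition

Given relevance estimates $\hat R_t(d)\in[0,1]$ and a gain $\lambda>0$, FairCo sorts the items in decreasing order of
$$\hat R_t(d)+\lambda\Big(\max_jx_j(t-1)-x_i(t-1)\Big),\qquad d\in G_i. \tag{3}$$
This is the policy FairCo(Exp) of [13], without modification.

The proof in [13] treats each pair of groups separately. In general this works in one direction only. A low-merit group that falls behind another group can always keep pace by being ranked above it, but a high-merit group may not. We handle that direction through the prefixes $G_1\cup\dots\cup G_k$. Once a prefix lags far enough behind all other groups, FairCo puts it on top, and by (1) no policy can give it more. Combining the two directions yields our main result.

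**Theorem 1.** *Take any groups, merits, position biases, relevance estimates in $[0,1]$, and $\lambda>0$, and let $\kappa=1/\lambda+\Delta$. If FairCo runs from time $\tau_0$, then for all $\tau\ge\tau_0$,*
$$\operatorname{sp}(x(\tau))\ \le\ m\,\mathrm{OPT}_\tau+(m-1)\big(\kappa+\max\{\kappa,\operatorname{sp}(x(\tau_0))\}\big).$$
*In particular, for $\tau_0=0$,*
$$\tau\,\overline D^E_\tau\ \le\ \operatorname{sp}(x(\tau))\ \le\ m\,\mathrm{OPT}_\tau+2(m-1)\Big(\frac1\lambda+\Delta\Big). \tag{4}$$

Appendix A contains the proof. By (2), if any sequence of rankings has overall disparity $o(1)$, or $O(\tau^{-a})$ for some $a\in(0,1]$, then so does FairCo, from any initial state.

Under the hypothesis of [13], ranking the groups in increasing order of $x_i$ keeps the spread at most $\max\{\operatorname{sp}(x(\tau_0)),\Delta\}$. Thus $\mathrm{OPT}_\tau$ is bounded, and we recover their rate for the position-based model. Their argument applies to any exposure model that satisfies their hypothesis, and its constant has no factor $m$. The next section shows that this factor is necessary once the hypothesis is dropped.

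## 6 Tightness and Extensions

Throughout this section, $\tau_0=0$.

### 6.1 Can the analysis of FairCo be improved?

The coefficients of $\mathrm{OPT}_\tau$ and $1/\lambda$ in (4) are approached on the same instances.

**Theorem 2.** *For all $m\ge3$, $\lambda>0$, $B\ge0$ and $\varepsilon>0$, there are an instance with $m$ single-item groups and a time $\tau$ such that $\Delta\le\varepsilon$, $\mathrm{OPT}_\tau\le B+\varepsilon$, and FairCo has*
$$\operatorname{sp}(x(\tau))\ \ge\ mB+\frac{2(m-1)}{\lambda}-\varepsilon .$$

### 6.2 Can another controller do better?

An *online policy* chooses $\sigma_t$, possibly at random, after seeing $p_1,\dots,p_t$. It may ignore relevance and use unlimited computation.

**Theorem 3.** *For every $m\ge3$ there are $m$ groups with merits in $[1/2,1]$ for which the following holds. For every $B>0$ and every online policy, which may depend on $B$, there is a fixed sequence $p_1,\dots,p_\tau$ with*
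$$\mathrm{OPT}_\tau\le B\qquad\text{and}\qquad\mathbb E\operatorname{sp}(x(\tau))>\big(m-\sqrt{2m}\big)B .$$

Since $B$ is arbitrary and $\Delta\le2$, no additive constant can compensate for a ratio below $m-\sqrt{2m}$. The optimal competitive ratio is therefore $(1-o(1))m$, and FairCo attains it asymptotically. Both lower bounds are proved in Appendix B.

### 6.3 What happens when the position bias is fixed?

Let $p_t=p$ and $P_t=P$ for all $t$. Take the greatest convex minorant of the points $(W_k,P(k))$, $0\le k\le m$, and let $\theta_i$ be its slope on $[W_{i-1},W_i]$. Then $\theta_1\le\dots\le\theta_m$. This is the lexicographically max-min fair allocation in the sense of Fujishige [8], although our proofs do not use that fact. In this setting the factor $m$ in front of the benchmark disappears.

**Theorem 4.** *For a fixed position bias, every policy has $\operatorname{sp}(x(\tau))\ge\tau(\theta_m-\theta_1)$. For FairCo, both*
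$$\frac{\operatorname{sp}(x(\tau))}{\tau}-(\theta_m-\theta_1)\qquad\text{and}\qquad\max_i\Big|\frac{x_i(\tau)}\tau-\theta_i\Big| \tag{5}$$
*are at most $2(m-1)(1/\lambda+\Delta)/\tau$. In particular, $\overline D^E_\tau\to0$ if and only if $P(k)/W_k\ge P(m)/W_m$ for all $1\le k\le m$.*

The proof is at the end of Appendix A.

### 6.4 What if the merits are learned from clicks?

We now use the feedback model of [13], with a fixed $p$. Requests are i.i.d., with relevances $r_t(d)\in[0,1]$, and $M_i$ is the true mean relevance of $G_i$. Given the past, the request and the ranking, item $d$ is examined with probability $p(\operatorname{rank}(d\mid\sigma_t))$. Its feedback $c_t(d)$ is $r_t(d)$ if it is examined and zero otherwise. For a floor $0<\mu\le M_m$, FairCo replaces $M_i$ in round $t+1$ by
$$\hat M_i(t)=\max\Big\{\mu,\ \frac1{t\,n_i}\sum_{s\le t}\sum_{d\in G_i}\frac{c_s(d)}{p(\operatorname{rank}(d\mid\sigma_s))}\Big\}.$$

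**Corollary 5.** *Suppose $p(n)>0$. With learned merits, both quantities in (5), measured against the true merits, have expectation at most*
$$2(m-1)\left(\frac{1/\lambda+\Delta}{\tau}+\frac4{\mu^2}\sqrt{\frac{m}{p(n)\,\tau}}\right).$$
*No policy improves the order $\tau^{-1/2}$ in the worst case.*

### 6.5 Does FairCo also control impact?

In the same feedback model, let $x^I_i(\tau)=w_i^{-1}\sum_{t\le\tau}\sum_{d\in G_i}c_t(d)$. The policy FairCo(Imp) of [13] uses $x^I$ in place of $x$ in (3).

**Proposition 6.** *Suppose that $g=\min_{r<n}(p(r)-p(r+1))>0$ and that FairCo(Imp) uses the true merits. With $b=1/M_m$, for all $\tau$,*
$$\mathbb E\operatorname{sp}(x^I(\tau))\ \le\ \frac{m-1}\lambda+b+\frac{4b^2}g\ln\frac{2mb}g .$$

The expected impact disparity is thus $O(1/\tau)$ for all positive merits, even with personalized rankings. Appendix C proves Corollary 5 and Proposition 6.

## 7 Conclusions

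FairCo needs no feasibility condition in the position-based model. Its cumulative disparity is within a factor $m$ of the clairvoyant optimum, up to an additive constant, and no online policy is asymptotically better. Our lower bounds use groups whose weights $w_i$ differ widely. We leave open the optimal ratio for groups of comparable weight and the exact coefficient of $\Delta$.

## A Upper Bounds for FairCo

We establish three lemmas and then derive Theorems 1 and 4. For $\delta>0$, call a sequence of rankings *$\delta$-responsive* if $\sigma_t$ ranks all of $G_i$ above all of $G_j$ whenever $x_j(t-1)-x_i(t-1)>\delta$. By (3), FairCo is $(1/\lambda)$-responsive. We use no other property of FairCo, and in this appendix we write $\kappa=\delta+\Delta$.

Trajectories are extended to real times by linear interpolation. The *inversion* of a vector is
$$\operatorname{inv}(v)=\max_{i\le j}(v_i-v_j)\in[0,\operatorname{sp}(v)].$$
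It is convex, so bounds on it at integer times extend to real times.

**Lemma A.1.** *If the rankings after time $\tau_0$ are $\delta$-responsive, then $\operatorname{inv}(x(s))\le\max\{\kappa,\operatorname{sp}(x(\tau_0))\}$ for all $s\ge\tau_0$.*

*Proof.* This is the pairwise argument of [13], used in one direction. Fix $i<j$. If $x_i-x_j\le\delta$ before a round, then $x_i-x_j\le\kappa$ after it. Otherwise $G_j$ is ranked above $G_i$, so its mean exposure is at least that of $G_i$. Since $M_j\le M_i$, the difference $x_i-x_j$ does not increase. Induction completes the proof. ∎

For the next two lemmas, fix weights $u_1,\dots,u_m>0$ and a number $\gamma\ge0$. Let $\operatorname{avg}_{[i,k]}(v)$ be the $u$-weighted average of $v_i,\dots,v_k$. Set $\alpha_1=\beta_m=0$ and, for $1\le k<m$,
$$\beta_k=\frac{\gamma\,u_k}{u_k+u_{k+1}},\qquad\alpha_{k+1}=\frac{\gamma\,u_{k+1}}{u_k+u_{k+1}}.$$
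The weights will drop out of the final bound because
$$\sum_{k=1}^m(\alpha_k+\beta_k)=(m-1)\gamma. \tag{6}$$

**Lemma A.2.** *Let $v,h\in\mathbb R^m$ satisfy $\operatorname{inv}(v)\le\gamma$ and $h_{l+1}-h_l\ge\gamma$ for all $l<m$. Then for $i\le k\le j$,*
$$v_i\le\operatorname{avg}_{[i,k]}(v-h)+h_k+\alpha_k,\qquad v_j\ge\operatorname{avg}_{[k,j]}(v-h)+h_k-\beta_k .$$

*Proof.* The first inequality is immediate for $i=k$. For $i<k$, the inversion bound gives
$$v_i\le\operatorname{avg}_{[i,k]}(v)+\gamma=\operatorname{avg}_{[i,k]}(v-h)+\operatorname{avg}_{[i,k]}(h+\gamma).$$
In the last average, the terms with $l<k$ are at most $h_k$. The term $h_k+\gamma$ has relative weight at most $u_k/(u_{k-1}+u_k)$. That average is therefore at most $h_k+\alpha_k$.

The second inequality is immediate for $j=k$. For $j>k$ we have $v_j\ge\operatorname{avg}_{[k,j]}(v-h)+\operatorname{avg}_{[k,j]}(h-\gamma)$. In the last average, the terms with $l>k$ are at least $h_k$, and the term $h_k-\gamma$ has relative weight at most $u_k/(u_k+u_{k+1})$. ∎

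**Lemma A.3.** *Let $x,y:[\tau_0,\tau]\to\mathbb R^m$ be linear between consecutive integers, with $x(\tau_0)=y(\tau_0)$. Suppose that $\operatorname{inv}(x(s))\le\gamma$ and $\operatorname{inv}(y(s))\le I$ for all $s$, where $\gamma\le I+\kappa$. Put $Z_k=\sum_{i\le k}u_i(x_i-y_i)$, and assume for every round $t$ and every $1\le k\le m$:*

> **(H)** *If some $s\in[t-1,t]$ has $x_j(s)-x_i(s)>\kappa$ for all $i\le k<j$, then $Z_k(t)\ge Z_k(t-1)$.*

*For $k=m$ the premise holds vacuously. Then there are $L,L'\ge0$ with $L+L'=(m-1)(I+\kappa+\gamma)$ such that, for all $j$:*

*(a) $x_j(\tau)\ge\operatorname{avg}_{[1,j]}(y(\tau))-L$;*

*(b) if $Z_m(\tau)=0$, then also $x_j(\tau)\le\operatorname{avg}_{[j,m]}(y(\tau))+L'$.*

*Proof.* Fix $\varepsilon>0$ and define the barrier $h\in\mathbb R^m$ by
$$\sum_iu_ih_i=0,\qquad h_{k+1}-h_k=I+\kappa+\varepsilon+\alpha_k+\beta_{k+1}.$$
Its gaps exceed $\gamma$, so Lemma A.2 applies to $x(s)$ and $h$. Let
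$$U_k(s)=\sum_{i\le k}u_i\big(x_i(s)-y_i(s)-h_i\big).$$
Then $U_0=0$, and $U_m=Z_m\ge0$ by (H). We claim that $U_k(s)>0$ for all $s$ and all $1\le k<m$. This holds at $\tau_0$, because $h$ is strictly increasing with weighted mean zero.

Suppose that the claim first fails at time $s\in(t-1,t]$, with $U_k(s)=0$. At that time all $U_l$ are nonnegative. For $i\le k<j$ we thus have $U_k-U_{i-1}\le0\le U_j-U_k$, that is,
$$\operatorname{avg}_{[i,k]}(x-h)\le\operatorname{avg}_{[i,k]}(y),\qquad\operatorname{avg}_{[k+1,j]}(x-h)\ge\operatorname{avg}_{[k+1,j]}(y).$$
Since $\operatorname{inv}(y)\le I$, the first average of $y$ exceeds the second by at most $I$. Lemma A.2 gives
$$x_j(s)-x_i(s)\ \ge\ -I+(h_{k+1}-\beta_{k+1})-(h_k+\alpha_k)=\kappa+\varepsilon .$$
By (H), the linear function $U_k$ is nondecreasing on $[t-1,t]$. This contradicts $U_k(t-1)>0=U_k(s)$ and proves the claim.

Set $L=\beta_1-h_1\ge0$ and $L'=h_m+\alpha_m\ge0$. Part (a) follows from $U_j(\tau)\ge0$ and Lemma A.2 with $k=1$. If $Z_m(\tau)=0$, then $U_m(\tau)-U_{j-1}(\tau)\le0$, and (b) follows from Lemma A.2 with $k=m$. By (6), $L+L'=(m-1)(I+\kappa+\varepsilon+\gamma)$. Finally, let $\varepsilon\to0$. ∎

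The lemmas give the main theorem in the following form.

**Theorem 1 (for responsive rankings).** *If the rankings in rounds $\tau_0+1,\dots,\tau$ are $\delta$-responsive and $\gamma=\max\{\kappa,\operatorname{sp}(x(\tau_0))\}$, then*
$$\operatorname{sp}(x(\tau))\le m\,\mathrm{OPT}_\tau+(m-1)(\kappa+\gamma).$$

*Proof.* Let $y$ be any trajectory that starts at $x(\tau_0)$ and whose increments satisfy (1), with equality at $k=m$. We verify (H) for $u=w$. A difference $x_j-x_i$ moves by at most $\Delta$ within a round. The premise of (H) therefore implies $x_j(t-1)-x_i(t-1)>\delta$ for all $i\le k<j$. Hence $G_1,\dots,G_k$ fill the top positions in round $t$ and receive $P_t(k)$, which is at least what they receive under $y$. This proves (H). Also, $Z_m\equiv0$.

Suppose that $I\ge\operatorname{sp}(x(\tau_0))$ bounds the inversion of $y$. Then $\gamma\le I+\kappa$, and Lemmas A.1 and A.3 give
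$$\operatorname{sp}(x(\tau))\ \le\ \operatorname{sp}(y(\tau))+(m-1)(I+\kappa+\gamma). \tag{7}$$
Take $y$ to be an optimal reference trajectory and $I=\mathrm{OPT}_\tau$. ∎

**Proof of Theorem 4.** We prove the upper bounds for all $\delta$-responsive rankings, with $\delta$ in place of $1/\lambda$. By the definition of the minorant, $\sum_{i\le k}w_i\theta_i\le P(k)$. Equality holds at $k=0$, at $k=m$, and whenever $\theta_k<\theta_{k+1}$.

Under any policy, (1) therefore shows that the groups with $\theta_i=\theta_1$ have a $w$-weighted average of $x_i(\tau)$ at most $\tau\theta_1$. Likewise, the groups with $\theta_i=\theta_m$ have an average of at least $\tau\theta_m$. This proves the lower bound.

For the upper bounds take $y(t)=t\theta$, whose inversion is zero. Inequality (7) with $I=0$ and $\gamma=\kappa$ bounds the first quantity in (5).

For the second, fix $j$ and let $l$ be the first index with $\theta_l=\theta_j$. Write $Z_k$ for the partial sums with weights $w$, and $Z_0=0$. The trajectory $y$ attains equality in (1) at $l-1$, so $Z_{l-1}$ never increases. For $0<\eta<1$, set $u_i=\eta w_i$ for $i<l$ and $u_i=w_i$ for $i\ge l$. The partial sums with weights $u$ are $\eta Z_k$ for $k<l$ and $Z_k-(1-\eta)Z_{l-1}$ for $k\ge l$, so they still satisfy (H). Lemma A.3(a) gives
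$$x_j(\tau)\ge\operatorname{avg}_{[1,j]}(\tau\theta)-2(m-1)\kappa .$$
As $\eta\to0$, the average tends to $\tau\theta_j$.

Now reverse the order of the indices and negate $x$ and $y$. This preserves inversions and turns $Z_k$ into $Z_{m-k}$, so it preserves (H) and the monotonicity used above. The same argument yields $x_j(\tau)\le\tau\theta_j+2(m-1)\kappa$.

Finally, $\theta_1=\theta_m$ exactly when no point $(W_k,P(k))$ lies below the chord from $(0,0)$ to $(W_m,P(m))$. Together with (2), this gives the last assertion. ∎

## B Lower Bounds

### B.1 Tightness for FairCo

We use single-item groups with $M_i=\rho^{i-1}$, where $0<\rho\le1/2$, and write $\delta=1/\lambda$.

**Lemma B.1.** *Suppose that $x_i-x_j<\delta$ whenever $\sigma$ ranks $i$ above $j$. Then some relevance estimates in $[0,1]$ make $\sigma$ the unique output of FairCo.*

*Proof.* Let $z_j$ be the largest $x_i$ among the items ranked at or above $j$. Put
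$$\hat R(j)=1-\lambda(z_j-x_j)-\eta\operatorname{rank}(j\mid\sigma).$$
For small $\eta>0$ these values lie in $[0,1]$, and $\hat R(j)-\lambda x_j$ strictly decreases along $\sigma$. ∎

Let $\pi_k=(1,\dots,k-1,m,k,\dots,m-1)$. By the lemma, we can make FairCo play the identity ranking whenever $\operatorname{inv}(x)<\delta$. We can make it play $\pi_k$ if, in addition, $x_m-x_i<\delta$ for $k\le i<m$.

**Proof of Theorem 2.** We construct the input and a reference trajectory $y$ together. Adding the same constant to all coordinates of $x$ and $y$ changes nothing, so we ignore such constants. We use three moves.

*Shift by $v\in\mathbb R^m$.* Use $p(i)=M_i(v_i+3\|v\|_\infty)$, which is nonnegative and nonincreasing. Both policies play the identity. Both $x$ and $y$ move by $v$.

*Lower $l\ge2$ by $q$.* Give exposure $qM_l$ to the first position only. FairCo plays the identity, and the reference puts $l$ first. Then shift to cancel the change in $y$. In total, $x_l$ falls by $q$ and $x_1$ rises by at most $\rho q$.

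*Raise $l$ by $q$ from $k<l$.* Give exposure $qM_l$ to each of the top $k$ positions only. FairCo plays $\pi_k$, and the reference plays the identity. If $l<m$, follow this with a round that gives $qM_l$ to each of the top $l$ positions only, in which FairCo plays the identity and the reference plays $\pi_l$. Then shift to cancel the change in $y$. In total, $x_l$ rises by $q$ and $x_k$ falls by at most $\rho q$.

Fix $0<a<\delta$ and put $H=B+2a$. We first describe an ideal path that ignores the side effects of size at most $\rho q$. Starting from $x=y=0$, lower $x_m$ to $-a$. Then run stages $k=1,\dots,m-1$. At the start of stage $k$,
$$y=0,\qquad x_i=(i-1)H\ \ (i\le k),\qquad x_i=x_k\ \ (k<i<m),\qquad x_m=x_k-a .$$
The stage acts on all coordinates $l>k$ together, in three steps.

1. Shift them down by $B$ while raising them from $k$ at the same rate. This leaves $x$ fixed.
2. Raise them from $k$ by $2a$.
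3. Shift them up by $B$.

The stage restores $y=0$ and adds $H$ to every $x_l$ with $l>k$. After the last stage, lower $x_2$ to $-a$, which does not affect $x_m$ since $m\ge3$. Finally, shift coordinate $m$ up by $B$. At the end,
$$x_m-x_2=(m-1)H+B=mB+2(m-1)a .$$
Along the whole path, $\operatorname{sp}(y)\le B$ and $\operatorname{inv}(x)\le a$. During steps 1 and 2 of stage $k$, we also have $x_m-x_i\le a$ for $k\le i<m$.

To realize this path, cut each segment into $T$ equal pieces and perform the moves for each piece in turn. The total size of the moves does not depend on $\rho$ or $T$. Hence the actual trajectories stay within $C\rho+C_\rho/T$ of the ideal ones, where $C$ is independent of $\rho$ and both constants are independent of $T$. The position biases and $\Delta$ also tend to zero as $T\to\infty$.

Choose $a$ close to $\delta$, then $\rho$ small, and then $T$ large. All position biases are then at most one. Since $a<\delta$, Lemma B.1 applies in every round, and the three claimed inequalities hold. ∎

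### B.2 A Lower Bound for All Online Policies

Let $\rho\le1/2$ be the reciprocal of an integer, and take
$$n_i=\rho^{\,i-m},\qquad M_i=1-\rho^{\,m+1-i}.$$
The merits are strictly decreasing and lie in $[1/2,1]$. Moreover,
$$\sum_{i>k}n_i\le n_k,\qquad\sum_{i>k}w_i\le4\rho\,w_k. \tag{8}$$
Constants in $O(\cdot)$ depend only on $m$. We measure exposure in units of $B/(1+4\rho)$.

Fix an online policy, and let $x$ now denote its *expected* trajectory. The vector $x(t)$ is a deterministic function of $p_1,\dots,p_t$, so we may construct the input by inspecting it. Suppose that the policy contradicts Theorem 3. Since the spread is convex,
$$\mathrm{OPT}_\tau\le1+4\rho\quad\Longrightarrow\quad\operatorname{sp}(x(\tau))\le K:=(m-\sqrt{2m})(1+4\rho). \tag{9}$$

**Blocks.** Let $v\ge0$ be a vector with $M_iv_i$ nonincreasing in $i$. The *block* $v$ consists of identical rounds, enough to keep all probabilities at most one. In total they give exposure $M_iv_i$ to each position in $(N_{i-1},N_i]$. Ranking by merit throughout the block adds $v$ to a trajectory. If a policy adds $v'$ instead, its *loss at $k$* is
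$$\operatorname{loss}_k=\sum_{i\le k}w_i(v_i-v'_i)=\sum_{i>k}w_i(v'_i-v_i)\ \ge\ 0,$$
where we used (1). We build a reference trajectory $y$ along with the input and put $Q_k=\sum_{i>k}w_i(x_i-y_i)$. In each block, $Q_k$ changes by the online policy's loss at $k$ minus the reference's loss at $k$.

A history is *at rest* if all coordinates of $y$ are equal. They then equal $\bar x=\sum_iw_ix_i/W_m$, because total exposure does not depend on the policy. A *reset* is the block $v=C\mathbf 1-y$, with $C$ large enough to make it a valid block, in which the reference ranks by merit. It shrinks $\operatorname{sp}(y)$ linearly to zero and decreases no $Q_k$.

**Tests.** For $1\le k<r\le m$, let $C_r=2\rho^{\,r-m}$. The *test* $(k,r)$ is the block with
$$v_i=C_r\quad(k<i\le r),\qquad v_i=C_r+1\quad\text{otherwise}.$$
It is valid because $C_r(M_r-M_{r+1})=2(1-\rho)\ge M_{r+1}$ for $r<m$. The online policy *reacts* to the test if its loss at $k$ exceeds $\rho w_r$.

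**Lemma B.2.** *In the test $(k,r)$, the following hold.*

*(a) If the online policy does not react, then $x_r$ increases by at most $C_r+5\rho$.*

*(b) The reference can increase $y_k$ by an amount in $[C_r+1-4\rho,\,C_r+1]$ and every other coordinate by exactly $C_r+1$, with zero loss at all $l<k$ and all $l\ge r$.*

*Proof.* (a) The groups $G_1,\dots,G_k,G_r$ together receive at most the exposure of the top $N_k+n_r$ positions. This is at most $\sum_{i\le k}w_iv_i+n_rM_{k+1}C_r$. So $x_r$ increases by at most
$$C_r\frac{M_{k+1}}{M_r}+\frac{\operatorname{loss}_k}{w_r}\ \le\ C_r+2C_r\,\rho^{\,m+1-r}+\rho=C_r+5\rho .$$

(b) By (8), we can match the items of $G_{k+1},\dots,G_r$ to distinct items of $G_k$. In each round, start from the merit ranking and swap each item of $G_i$, $k<i\le r$, with its partner with probability
$$\frac{M_i}{M_k(C_r+1)-M_iC_r}\le1 .$$
Over the block, the item gains expected exposure $M_i$, so $y_i$ gains one extra unit. The cost to $y_k$ is $\sum_{k<i\le r}w_i/w_k\le4\rho$. No other group is affected. ∎

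We call the response in (b) *compensating*. For $r<m$, let $A_r$ be the $w$-weighted average of $x_{r+1},\dots,x_m$, and let $A_m=\bar x$. Put $q_r=A_r-\bar x$. Then $q_m=0$, and at rest $q_r=Q_r/(W_m-W_r)$ for $r<m$.

**Lemma B.3.** *Assume (9) and let $2\le r\le m$. Take a history at rest along which $\operatorname{sp}(y)\le1+4\rho$, and let $q$ be its final value of $q_r$. It extends to a history with the same two properties at whose end*
$$q_{r-1}\ \ge\ q+(r-1)-K-O(\rho).$$

*Proof.* Starting at rest, run the tests $(r-1,r),(r-2,r),\dots,(1,r)$ in this order. Suppose that the online policy reacts to one of them, first to $(k,r)$. Stop after that test and reset. The reference compensates in the earlier tests and ranks by merit in the test $(k,r)$. It can do so because it knows the input in advance. Call this a *phase of type $k$*.

Relative to the common increase of $C_r+1$ per test, the compensated tests lower distinct coordinates of $y$ by at most $4\rho$ each. The last test lowers some coordinates by one. Thus $\operatorname{sp}(y)\le1+4\rho$ throughout the phase.

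In a phase of type $k$, the reference has zero loss at all $l\le k$ and all $l\ge r$. So $Q_k$ increases by more than $\rho w_r$, and $Q_l$ does not decrease for $l<k$ or $l\ge r$.

Such phases cannot be repeated forever. Otherwise, let $k$ be the smallest type that occurs infinitely often. After the last phase of a smaller type, no phase decreases $Q_k$, and infinitely many increase it by more than $\rho w_r$. But (9) gives $Q_k\le W_mK$ at rest.

We therefore reach a history $\mathcal H$ at rest, with $q_r\ge q$, from which the online policy would react to none of the $r-1$ tests. Consider the continuation of $\mathcal H$ by these tests, with the reference compensating in all of them. In each test, $x_r$ increases by at most $C_r+5\rho$, by Lemma B.2(a). Meanwhile $A_r$ increases by at least $C_r+1-4\rho$. For $r<m$ this follows from $\operatorname{loss}_r\ge0$, and for $r=m$ it follows from (8). Applying (9) at the end of the continuation gives
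$$K\ \ge\ A_r-x_r+(r-1)(1-9\rho),$$
where $A_r$ and $x_r$ are evaluated at $\mathcal H$. By (8) and (9), we also have $|A_{r-1}-x_r|\le4\rho K$ at $\mathcal H$. Hence $A_{r-1}\ge A_r+(r-1)-K-O(\rho)$ there. Subtracting $\bar x$ shows that $\mathcal H$, without the continuation, is the required history. ∎

**Proof of Theorem 3.** Let $j=\lfloor\sqrt{2m}\rfloor$, so that $j\le m-1$. Starting from the empty history, apply Lemma B.3 for $r=m,m-1,\dots,m-j+1$. By (9), the resulting history satisfies
$$K\ \ge\ q_{m-j}\ \ge\ \sum_{i=1}^j(m-i-K)-O(\rho).$$
Rearranging gives
$$(m-\sqrt{2m})(1+4\rho)=K\ \ge\ m-\frac m{j+1}-\frac j2-O(\rho).$$
However, $m/(j+1)<\sqrt{m/2}$ and $j/2\le\sqrt{m/2}$. For sufficiently small $\rho$, depending only on $m$, this is a contradiction. ∎

## C Guarantees under Click Feedback

**Proof of Corollary 5.** Let
$$\Xi_i(t)=\sum_{s\le t}\Big(\frac1{n_i}\sum_{d\in G_i}\frac{c_s(d)}{p(\operatorname{rank}(d\mid\sigma_s))}-M_i\Big).$$
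The inner average lies in $[0,1/p(n)]$ and has conditional mean $M_i\le1$. So $\Xi_i$ is a martingale whose increments have variance at most $1/p(n)$. Put $\Xi^*=\max_{i,\,t\le\tau}|\Xi_i(t)|$. Doob's $L^2$ inequality, summed over the groups, gives $\mathbb E\,\Xi^*\le2\sqrt{m\tau/p(n)}$.

The controller uses $\hat x_i(t)=x_i(t)M_i/\hat M_i(t)$ in place of $x_i(t)$, with $\hat x(0)=0$. We have $x_i(t)\le t/\mu$, $\hat M_i(t)\ge\mu$, and $|\hat M_i(t)-M_i|\le\Xi^*/t$. Hence $|\hat x_i(t)-x_i(t)|\le\Xi^*/\mu^2$. On each sample path, the first $\tau$ rankings are therefore $\delta$-responsive for the true merits, with $\delta=1/\lambda+2\Xi^*/\mu^2$. Apply Theorem 4 in its responsive form to each path and take expectations.

The lower bound is the standard two-point argument. Take two single-item groups, $p=(1,1/2)$, and uninformative request features. Let the relevances be independent Bernoulli variables with means either $(1/2,1/2)$ or $(1/2+\eta,1/2)$, where $\eta=1/(4\sqrt\tau)$. In both instances $\theta_1=\theta_2$.

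For any average exposures $a_1,a_2\in[1/2,1]$, the disparities under the two instances satisfy
$$|2a_1-2a_2|+\Big|\frac{a_1}{1/2+\eta}-2a_2\Big|\ \ge\ \frac{2\eta\,a_1}{1/2+\eta}\ \ge\ \eta .$$
The Kullback–Leibler divergence of the second relevance sequence from the first is at most $4\eta^2\tau=1/4$. By Pinsker's inequality, the two laws of $(a_1,a_2)$ have total variation distance below $1/2$. The expected disparities thus sum to at least $\eta/2$, and one of them is at least $1/(16\sqrt\tau)$. ∎

**Proof of Proposition 6.** We use the exponential drift method of Hajek [9]. Fix $i\ne j$ and let $X_t=x^I_j(t)-x^I_i(t)$. Its increments are at most $b$ in absolute value.

Suppose that $X_{t-1}>(m-1)/\lambda$. Then the sorted coordinates of $x^I(t-1)$ have a gap larger than $1/\lambda$ somewhere between $x^I_i(t-1)$ and $x^I_j(t-1)$. The groups below this gap fill the top $N$ positions, for a number $N$ that is determined before request $t$ arrives. Each item of $G_i$ is then examined with probability at least $p(N)$, and each item of $G_j$ with probability at most $p(N+1)$. Since $w_l$ is the expected total relevance of $G_l$, the conditional mean of $X_t-X_{t-1}$ is at most $p(N+1)-p(N)\le-g$.

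Let $\eta=g/(2b^2)$ and $A=(m-1)/\lambda+b$. As $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\eta(X_t-X_{t-1})}$ in this case is at most $1-\eta g+\eta^2b^2=1-\eta g/2$. In the other case, $X_t\le A$. Therefore
$$\mathbb E\,e^{\eta X_t}\le(1-\eta g/2)\,\mathbb E\,e^{\eta X_{t-1}}+e^{\eta A},$$
and induction gives $\mathbb E\,e^{\eta X_t}\le2e^{\eta A}/(\eta g)$. Summing over ordered pairs and applying Jensen's inequality,
$$\mathbb E\operatorname{sp}(x^I(\tau))\ \le\ A+\frac1\eta\ln\frac{2m^2}{\eta g}\ =\ A+\frac{4b^2}g\ln\frac{2mb}g .\qquad∎$$
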